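\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}{Mechanism}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}

\title{Randomized Metric Distortion Below 1.262\\ from Exact Preference Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and candidates lie in an unknown metric space, and we want a candidate with small total distance to the voters. Abramowitz, Anshelevich, and Zhu let each voter report her preference strengths, the ratios between her own distances. With exact strengths they obtained distortion $2$, and showed that no deterministic mechanism beats $\sqrt2$. We prove that with exact strengths a randomized mechanism has distortion at most $2/(3-\sqrt2)<1.262$ for any number of candidates. This is within $4.5\%$ of a lower bound of $(1+\sqrt2)/2$. We also consider coarse strengths, measured by comparing candidates with lotteries. There, $k$ geometric thresholds give randomized distortion $2+O((5/6)^k)$, against a lower bound of $2$. Finally, we show that exact strengths give deterministic distortion $2$ in every metric assignment problem, including matching and committee selection, if running time is unrestricted. When the distances between candidates are also known, the optimal distortion over this class of problems is exactly $\sqrt2$ for deterministic mechanisms and $(1+\sqrt2)/2$ for randomized ones.
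\end{abstract}

\section{Introduction}
In spatial models of voting, a voter's cost for a candidate is the distance between them. A mechanism does not see these distances, and its \emph{distortion} measures how much it loses as a result \cite{ABEPS}. For ranked ballots this loss is now known almost exactly. It is $3$ for deterministic mechanisms \cite{GHS}, and between $2.1126$ and $2.1248$ for randomized ones \cite{CR,CFHRWY}. Any substantial improvement must therefore come from better ballots.

Abramowitz, Anshelevich, and Zhu \cite{AAZ} proposed asking voters how strongly they feel. A voter may say that one candidate is three times as far from her as another. She needs no unit of distance to say this, and she never compares her costs with anyone else's. Social cost, however, adds up the costs of different people. How much is lost by having no interpersonal comparisons?

For many candidates, the best published answer we know of is the factor $2$ of \cite{AAZ}. We show that a mechanism which may randomize loses between $20.7\%$ and $26.2\%$ in the worst case. The triangle inequality supplies most of the missing comparisons.

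\subsubsection*{Model and Notation}
There are $n$ voters $\V$ and a finite set of candidates $\C$ in a metric space $d$. Several of them may share a location. The social cost of a candidate $P$ is $SC(P)=\sum_i d(i,P)$. A mechanism maps truthful ballots to a lottery $p$ over $\C$. It has distortion at most $\delta$ if
\[
\E_{P\sim p}\,SC(P)\le \delta\min_Q SC(Q)
\]
on every instance. We write $x_+=\max\{x,0\}$.

If voter $i$ prefers $P$ to $Q$, her \emph{preference strength} is $d(i,Q)/d(i,P)$. We consider three kinds of ballots.
\begin{itemize}
\item \emph{Exact strengths.} Voter $i$ reports a vector $v_i$ such that $d(i,\cdot)=s_iv_i$ for an unknown scale $s_i>0$.
\item \emph{Geometric thresholds with ratio $\gamma>1$.} For each pair of candidates, she says which one she prefers, say $P$ over $Q$. She then reports either an integer $l\ge0$ with $\gamma^l d(i,P)\le d(i,Q)\le\gamma^{l+1}d(i,P)$, or that $d(i,P)=0$.
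\item \emph{$k$ regret thresholds.} She names a favorite $T_i$, which defines her \emph{regrets} $r_i(P)=d(i,P)-d(i,T_i)\ge0$. For each pair she says which one she prefers, say $P$ over $Q$. She then reports either an integer $0\le l<k$ with $(6/5)^l r_i(P)\le r_i(Q)\le(6/5)^{l+1}r_i(P)$, or that $r_i(P)\le(5/6)^kr_i(Q)$. We allow $k=\infty$, with $(5/6)^\infty=0$.
\end{itemize}
Regret thresholds can be elicited through choices. The inequality $r_i(Q)\ge\tau r_i(P)$ says that $i$ likes $P$ at least as much as the lottery giving $Q$ with probability $1/\tau$ and her favorite otherwise.

\subsubsection*{Our Contributions}
Table~\ref{tab} lists our bounds. All upper bounds hold for arbitrary metrics and any number of candidates.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
Information & Mechanisms & Lower bound & Upper bound\\ \hline
\multicolumn{4}{|l|}{\emph{Single winner}}\\ \hline
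Exact strengths & randomized & $\frac{1+\sqrt2}{2}\approx1.207$ & $\frac{2}{3-\sqrt2}\approx1.261$\\
Geometric thresholds, ratio $\gamma$ & randomized & $\frac{1+\sqrt2}{2}$ & $\frac{2}{3-\sqrt2}\gamma^5$\\
$k$ regret thresholds & randomized & $2$ & $2+636(5/6)^k$\\ \hline
\multicolumn{4}{|l|}{\emph{Worst case over all assignment problems}}\\ \hline
Exact strengths & deterministic & $11/7$ & $2$\\
Exact strengths, candidate distances & deterministic & $\sqrt2$ \cite{AAZ} & $\sqrt2$\\
Exact strengths, candidate distances & randomized & $\frac{1+\sqrt2}{2}$ & $\frac{1+\sqrt2}{2}$\\
Exact ratios of regrets & either & $3$ & $3$\\ \hline
\end{tabular}
\caption{Distortion with preference strengths.}
\label{tab}
\end{table}

Our main result is the first row (Section~\ref{sec-exact}). The mechanism solves a linear program of polynomial size, and its guarantee is better than any deterministic mechanism can achieve even with two candidates. The proof rests on one consequence of the triangle inequality: under any lottery, the standard deviation of one voter's cost is at most the root mean square of any other voter's cost. We do not close the remaining gap to $1.207$.

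Section~\ref{sec-regret} treats regret thresholds. With $k=48$, which takes seven bits per pair, the distortion is below $2.101$. No mechanism using rankings alone achieves this.

Section~\ref{sec-assign} goes beyond a single winner. With rankings, the distortion is $\Omega(\log n)$ for matching \cite{ACR}. It is unbounded for committees in which each voter pays the distance to her nearest member \cite{CSV}. With exact strengths, one scoring rule has distortion at most $2$ for all such problems.

\section{Related Work and Discussion}
The closest work is \cite{AAZ}, which introduced our first ballot format and thresholds on preference strength. It studies only deterministic mechanisms. It finds their optimal distortion for two candidates, and its general bound for more candidates is the square of that value. Later work uses intensities between consecutive positions in a ranking \cite{AALS}. Approval thresholds combined with known candidate distances give distortion $1+\sqrt2$ for voting \cite{AFJV}, and with rankings added they give $1+2/\sqrt3$ for assigning agents to facilities \cite{GKRSV}. Our assignment model follows Anshelevich and Zhu \cite{AZ}, who obtain $3$ from rankings and candidate distances. Distance queries also give constant distortion for clustering \cite{BCFRSS}, but they require a unit common to all voters.

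\textbf{Randomized Mechanisms~~} With rankings, random dictatorship has distortion at most $3$, and two candidates force a lower bound of $2$ \cite{AP,FFG}. The conjecture that $2$ is attainable \cite{GKM} was disproved in \cite{CR,PS}. The barrier of $3$ was broken in \cite{CRWW}, and the best upper bound we know of is in \cite{CFHRWY}.

\textbf{Techniques~~} Computing the best lottery for a given profile by linear programming is standard, as is the dual view with one metric per candidate \cite{GKM,CR,PS}. Our contribution is the analysis of this program. Cai et al.\ \cite{CFHRWY} also argue one voter at a time, with correction terms that cancel by stationarity. Their lotteries are built from the ballots, whereas those in our proofs are built from the adversary's metrics. The regret scores in Section~\ref{sec-assign} are those of relative utilitarianism \cite{DM}.

Unlike the rules of \cite{AAZ}, our mechanisms use individual ballots and not only aggregate counts for each pair.

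\section{Preliminaries and Lower Bounds}
Fix the ballots, and let $\D$ be the set of metrics on $\V\cup\C$ consistent with them. For exact strengths we also admit $s_i=0$ into $\D$, which only makes upper bounds harder to prove. Every ballot imposes homogeneous linear constraints, so $\D$ is a polyhedral cone. In particular, a sum of consistent metrics is consistent.

\begin{mechanism}\label{mech-lp}
Output a lottery $p$ whose worst-case distortion over $\D$ is smallest.
\end{mechanism}

For each $Q$, maximizing $\E_{P\sim p}SC(P)$ over $d\in\D$ with $SC(Q)\le1$ is a linear program, and $p$ appears only in its objective. Dualizing these programs turns Mechanism~\ref{mech-lp} into one linear program with polynomially many variables and constraints.

The next lemma lets us choose the lottery after seeing the metrics. A \emph{family} consists of one metric $d_Q\in\D$ for each candidate $Q$.

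\begin{lemma}\label{lem-minimax}
Suppose that for every family there is a lottery $p$ such that
\begin{equation}\label{eq-goal}
\sum_{Q}\E_{P\sim p}\,d_Q(i,P)\le\delta\sum_Q d_Q(i,Q)\qquad\text{for every voter } i.
\end{equation}
Then Mechanism~\ref{mech-lp} has distortion at most $\delta$ on these ballots.
\end{lemma}

\begin{proof}
Sum the left side of \eqref{eq-goal} minus the right side over all voters. The result is bilinear in $p$ and the family. The families whose distances total at most $1$ form a compact convex set. By the minimax theorem, a single lottery makes the sum nonpositive for all of them, and hence, by scaling, for all families. Apply this to the family in which $d_Q$ is the true metric and all other members are zero. It gives $\E_{P\sim p}SC(P)\le\delta\,SC(Q)$.
\end{proof}

\subsection{Lower Bounds for Randomized Mechanisms}

\begin{theorem}\label{thm-lb}
Every randomized mechanism has distortion at least $(1+\sqrt2)/2$ with exact strengths, and at least $2$ with regret thresholds. This holds for two candidates at a known distance.
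\end{theorem}

\begin{proof}
Place $P$ at $0$ and $Q$ at $1$ on a line. For exact strengths we use the instance of \cite{AAZ}. One voter prefers $P$ and one prefers $Q$, both with strength $1+\sqrt2$. By symmetry, assume that $P$ has probability at least $1/2$. Placing the voters at $1-1/\sqrt2$ and $1+1/\sqrt2$ gives $SC(P)=2$ and $SC(Q)=\sqrt2$, and the first bound follows.

With two candidates, regrets reveal only the ranking, so the instance of \cite{AP,FFG} applies. Again two voters disagree and $P$ has probability at least $1/2$. Place one voter just left of $1/2$ and the other at $1$. In the limit, $SC(P)=3\,SC(Q)$.
\end{proof}

\section{Distortion with Exact Preference Strengths}\label{sec-exact}
Let $\rho=2/(3-\sqrt2)$.

\begin{theorem}\label{thm-main}
With exact preference strengths, Mechanism~\ref{mech-lp} has distortion at most $\rho<1.262$ for any number of candidates.
\end{theorem}

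\noindent\emph{Main idea.} To violate \eqref{eq-goal}, the adversary wants a voter's scale to be large in $d_Q$ when she likes $Q$, and small when she does not. We assign each metric a size, and select $Q$ with probability proportional to the size of $d_Q$. Relative to this size, each voter's scale is confined to an interval. The interval is wide only when her costs vary little, and in that case her scale matters little.

\medskip
Given a lottery $p$, we regard a function $f$ on $\C$ as a random variable. We write $\E f$ for its mean, $\|f\|=\sqrt{\E f^2}$, and $\sd(f)=\|f-\E f\|$.

\begin{lemma}\label{lem-spread}
For every metric $d$, every lottery, and all voters $i$ and $j$, we have $\sd(d(i,\cdot))\le\|d(j,\cdot)\|$.
\end{lemma}

\begin{proof}
The triangle inequality gives $|d(i,P)-d(i,j)|\le d(j,P)$ for all $P$. The mean is the constant closest to a random variable in the norm $\|\cdot\|$. Hence $\sd(d(i,\cdot))\le\|d(i,\cdot)-d(i,j)\|\le\|d(j,\cdot)\|$.
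\end{proof}

\begin{lemma}\label{lem-cov}
Let $t$ and $v$ be nonnegative random variables such that $t\cdot\sd(v)\le1\le t\cdot\|v\|$ always holds. Then $\E t\cdot\E v\le\rho\,\E[tv]$.
\end{lemma}

\begin{proof}
The claim is immediate if $\sd(v)=0$. Otherwise let $a=1/\|v\|$, $b=1/\sd(v)$, and $\kappa=b/a>1$. Since $\|v\|^2=(\E v)^2+\sd(v)^2$, we have
\[
\sd(v)=\frac{\E v}{\sqrt{\kappa^2-1}}.
\]
As in the Bhatia--Davis inequality \cite{BD}, $(t-a)(b-t)\ge0$ gives
\[
\E t^2\le(a+b)\E t-ab\le\frac{(a+b)^2}{4ab}(\E t)^2,
\qquad\text{so}\qquad
\sd(t)\le\frac{\kappa-1}{2\sqrt\kappa}\,\E t .
\]
By the Cauchy--Schwarz inequality,
\[
\E t\cdot\E v-\E[tv]\le\sd(t)\sd(v)\le\frac12\sqrt{\frac{\kappa-1}{\kappa(\kappa+1)}}\;\E t\cdot\E v .
\]
Finally,
\[
\frac{\kappa(\kappa+1)}{\kappa-1}=(\kappa-1)+3+\frac2{\kappa-1}\ge3+2\sqrt2=(1+\sqrt2)^2 .
\]
Therefore $\E[tv]\ge\bigl(1-\frac{\sqrt2-1}{2}\bigr)\E t\cdot\E v=\E t\cdot\E v/\rho$.
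\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We verify \eqref{eq-goal} for an arbitrary family.

\textbf{Step 1: Removing degenerate families.}
Let $\bar d=\sum_Qd_Q$. If some voter has distance zero to every candidate in $\bar d$, then all candidates coincide in every $d_Q$, and any lottery satisfies \eqref{eq-goal}. Assume that no such voter exists.

It suffices to treat the family $(d_Q+\eta\bar d)_Q$ for each $\eta>0$. Indeed, as $\eta\to0$ a subsequence of the resulting lotteries converges, and \eqref{eq-goal} passes to the limit. After renaming, we may assume that
\begin{equation}\label{eq-comparable}
\eta\bar d\le d_Q\le(1+\eta)\bar d\qquad\text{for all }Q.
\end{equation}

\textbf{Step 2: Choosing the lottery.}
For a lottery $p$ with full support, define the \emph{size} of $d_Q$ as
\[
N_Q(p)=\min_{j\in\V}\|d_Q(j,\cdot)\| .
\]
It is positive and continuous in $p$. By \eqref{eq-comparable}, the ratio of any two sizes is at least $\eta/(1+\eta)$. Consider the map that sends $p$ to the lottery proportional to $(N_Q(p))_Q$. It maps the compact convex set
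\[
\Bigl\{p:\ p_Q\ge\frac{\eta}{(1+\eta)|\C|}\text{ for all }Q\Bigr\}
\]
continuously into itself. By Brouwer's theorem it has a fixed point $p$. Thus $N_Q=Np_Q$ for some $N>0$. All expectations and norms below use this lottery.

\textbf{Step 3: Bounding one voter.}
Fix a voter $i$ and let $g_Q=d_Q(i,\cdot)/N_Q$. Lemma~\ref{lem-spread} and the definition of $N_Q$ give
\begin{equation}\label{eq-box}
\sd(g_Q)\le1\le\|g_Q\|\qquad\text{for all }Q.
\end{equation}
After division by $N$, inequality \eqref{eq-goal} reads
\begin{equation}\label{eq-normalized}
\E_{Q\sim p}\bigl[\E g_Q\bigr]\le\delta\;\E_{Q\sim p}\bigl[g_Q(Q)\bigr].
\end{equation}
Since strengths are exact, $g_Q=t(Q)\,v_i$ for some number $t(Q)\ge0$. Then \eqref{eq-box} is the hypothesis of Lemma~\ref{lem-cov} for the random variables $t(Q)$ and $v_i(Q)$. Its conclusion is \eqref{eq-normalized} with $\delta=\rho$.
\end{proof}

\subsection{Geometric Thresholds}
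The bound survives small multiplicative errors in the strengths. The sequence of thresholds here is unbounded.

\begin{theorem}\label{thm-geo}
With geometric thresholds of ratio $\gamma$, Mechanism~\ref{mech-lp} has distortion at most $\rho\gamma^5$.
\end{theorem}

\begin{proof}
The preceding proof used exactness only after \eqref{eq-normalized}, so it remains to prove that inequality. Let $v$ be $\bar d(i,\cdot)$ scaled to have mean $1$, and let $t(Q)=\E g_Q$. The vectors $g_Q$ and $v$ satisfy the same ballot, so for all $P$ and $P'$,
\[
g_Q(P)v(P')\le\gamma\,g_Q(P')v(P).
\]
Averaging over either candidate gives
\[
t(Q)v(P)/\gamma\le g_Q(P)\le\gamma\,t(Q)v(P).
\]
Let $w(P)$ be the point of $[v(P)/\gamma,\gamma v(P)]$ closest to $1$. Then $\E w\ge1/\gamma$, and
\[
|g_Q(P)-t(Q)|\ge t(Q)\,|w(P)-1|,\qquad t(Q)w(P)/\gamma^2\le g_Q(P)\le\gamma^2t(Q)w(P).
\]
With \eqref{eq-box}, these give $t\cdot\sd(w)\le1\le\gamma^2t\|w\|$. Set $t'=\max\{t,1/\|w\|\}$. Then $t\le t'\le\gamma^2t$, and the pair $t',w$ satisfies the hypothesis of Lemma~\ref{lem-cov}. Hence
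\[
\E t\le\gamma\,\E t'\cdot\E w\le\rho\gamma\,\E[t'w]\le\rho\gamma^3\,\E[tw]\le\rho\gamma^5\,\E_{Q\sim p}[g_Q(Q)].\qedhere
\]
\end{proof}

\section{Distortion with Regret Thresholds}\label{sec-regret}
Regrets do not reveal how far a voter is from her favorite, so Theorem~\ref{thm-lb} rules out distortion below $2$. A coarse ballot approaches this bound exponentially fast in the number of thresholds.

\begin{theorem}\label{thm-regret}
With $k$ regret thresholds, Mechanism~\ref{mech-lp} has distortion at most $2+636(5/6)^k$ for any number of candidates.
\end{theorem}

We isolate one calculation first.

\begin{lemma}\label{lem-arith}
Let $\zeta\in[0,1]$, $R\ge0$, and $u=R-\zeta$. Let $X>0$ satisfy $u\le X\le2+u$, and put $e=2+u-X$. Define $K_1(x)=\bigl(\frac14+\frac38(\frac65\zeta-x)\bigr)_+$. Then
\[
\frac{u-1}{X}+K_1(R)X\le\max\Bigl\{\frac{u_+}{4},\ \frac R4-K_1(0)\,e\Bigr\}.
\]
\end{lemma}

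\begin{proof}
Suppose $K_1(R)=0$. The left side is nonpositive if $u\le1$. If $u>1$, it is at most $(u-1)/u\le u/4$.

Now suppose $K_1(R)=\frac14-\frac38u+\frac3{40}\zeta>0$, which implies $u<1$. Put
\[
A=K_1(R)+\frac{1-u}4=\frac12-\frac58u+\frac3{40}\zeta>0,\qquad
\theta=\frac35+\frac3{10}u-\frac52u^2<1 .
\]
Using $1/X\ge1-X/4$ and then $\zeta\le1$, the left side is at most
\[
AX-(1-u)=\frac u4-\frac58u^2+\frac3{40}\zeta(2+u)-Ae\le\frac u4+\frac{\theta\zeta}4-Ae .
\]
If $\theta\le0$ we are done, so assume $0<\theta<1$. The expression $A-\theta K_1(0)$ is affine in $\zeta$. Its values at $\zeta=0$ and $\zeta=1$ are
\[
0.35-0.7u+0.625u^2\qquad\text{and}\qquad0.155-0.835u+1.75u^2 .
\]
Both quadratics have negative discriminant, so $A\ge\theta K_1(0)$. The left side is therefore at most $(1-\theta)\frac u4+\theta\bigl(\frac R4-K_1(0)e\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-regret}]
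Let $\gamma=6/5$ and $\epsilon=(5/6)^k$. If $\epsilon>1/112$, the claimed bound exceeds $3$, and random dictatorship already attains it \cite{AP}. Assume $\epsilon\le1/112$. We verify \eqref{eq-goal} with $\delta=2+636\epsilon$.

\textbf{Step 1: Choosing the lottery.}
Let $X_P=\sum_Qd_Q(Q,P)$. If some $X_P$ is zero, selecting that $P$ satisfies \eqref{eq-goal}. Otherwise consider the Markov chain that moves from $P$ to $Q$ with probability $d_Q(Q,P)/X_P$. Let $\pi$ be a stationary distribution and put $\mu_P=\pi_P/X_P$. Then
\begin{equation}\label{eq-flow}
\mu_QX_Q=\sum_P\mu_P\,d_Q(Q,P)\qquad\text{for all }Q.
\end{equation}
We select $P$ with probability proportional to $\mu_P/X_P$.

\textbf{Step 2: Reducing to one candidate.}
Fix a voter $i$ with favorite $T$. Since $0<X_T\le2\sum_Qd_Q(i,Q)$, we may rescale the family so that $\sum_Qd_Q(i,Q)=1$. This does not change the lottery. Let $r_Q$ be her regret vector in $d_Q$, and define
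\[
R_P=\sum_Qr_Q(P),\qquad\zeta=\sum_Qr_Q(Q)\in[0,1],\qquad u_P=R_P-\zeta .
\]
Then $\sum_Qd_Q(i,P)=1+u_P$, and the triangle inequality gives $u_P\le X_P\le2+u_P$.

Let $K(x)=K_1(x)+14\epsilon/(2+x)$. We will show that for every $P$,
\begin{equation}\label{eq-point}
\frac{1+u_P-\delta}{X_P}+K(R_P)X_P\le\sum_QK(R_Q)\,d_Q(Q,P).
\end{equation}
Multiply by $\mu_P$ and sum over $P$. The terms containing $K$ cancel by \eqref{eq-flow}, and what remains is \eqref{eq-goal}. From now on fix $P$ and drop the subscript from $R_P$, $u_P$, and $X_P$.

\textbf{Step 3: Using the ballot.}
We claim that every nonnegative, nonincreasing, convex function $H$ on $[0,\infty)$ satisfies
\begin{align}
\sum_QH(R_Q)\,d_Q(Q,P)&\ge u_+\,H(\gamma\zeta+\epsilon R),\label{eq-j1}\\
\sum_QH(R_Q)\,r_Q(P)&\ge R\,H(\gamma\zeta+\epsilon R)-\epsilon H(0).\label{eq-j2}
\end{align}
Both are trivial if $R=0$. Otherwise keep only those $Q$ with $r_Q(P)>0$. Put $\sigma_Q=r_Q(P)/R$ and $z_Q=r_Q(Q)/\sigma_Q$. Then $\sigma$ is a probability distribution and $\sum_Q\sigma_Qz_Q\le\zeta$.

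The vector $r_Q$ and the sum of all the regret vectors both satisfy the voter's report on the pair $\{P,Q\}$. There are three cases.
\begin{enumerate}
\item[(a)] She reported an integer $l$, or $Q=P$. Then $r_Q(P)R_Q\le\gamma\,r_Q(Q)R$, so $R_Q\le\gamma z_Q$.
\item[(b)] She prefers $Q$ beyond the last threshold. Then $R_Q\le\epsilon R$.
\item[(c)] She prefers $P$ beyond the last threshold. Then $r_Q(P)\le\epsilon\,r_Q(Q)$, so $z_Q\ge R$.
\end{enumerate}
In cases (a) and (b) we have $H(R_Q)\ge H(\gamma z_Q+\epsilon R)$.

For \eqref{eq-j1}, the triangle inequality gives $d_Q(Q,P)\ge\sigma_Q(R-z_Q)_+$, and this lower bound vanishes in case (c). The function $z\mapsto H(\gamma z+\epsilon R)(R-z)_+$ is a product of two nonnegative, nonincreasing, convex functions, so it is nonincreasing and convex. Jensen's inequality gives \eqref{eq-j1}.

For \eqref{eq-j2}, the terms $r_Q(P)$ in case (c) total at most $\epsilon\zeta\le\epsilon$. So the left side is at least $R\sum_Q\sigma_QH(\gamma z_Q+\epsilon R)-\epsilon H(0)$, and Jensen's inequality applies again.

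\textbf{Step 4: Proving \eqref{eq-point} when $R\le10$.}
Let $W=\sum_QK_1(R_Q)d_Q(Q,P)$. The slacks $e_Q=d_Q(i,P)+d_Q(i,Q)-d_Q(Q,P)$ are nonnegative and sum to $e=2+u-X$. Also $d_Q(Q,P)\ge r_Q(P)-e_Q$.

We have $K_1(\gamma\zeta+\epsilon R)\ge\frac14-\frac38\epsilon R$ and $K_1(0)\le1$. Therefore \eqref{eq-j1} and \eqref{eq-j2} with $H=K_1$ give
\[
W+39\epsilon\ge\max\Bigl\{\frac{u_+}4,\ \frac R4-K_1(0)e\Bigr\}.
\]
By Lemma~\ref{lem-arith} and $X\le2+R\le12$,
\[
\frac{u-1}X+K(R)X\le W+53\epsilon\le W+\frac{636\epsilon}X .
\]
Since $K\ge K_1$, this proves \eqref{eq-point}.

\textbf{Step 5: Proving \eqref{eq-point} when $R>10$.}
Now $K_1(R)=0$, so the left side of \eqref{eq-point} is at most $1+14\epsilon\le9/8$. Let $t=\epsilon R$. Since $u\ge0.9R$, inequality \eqref{eq-j1} with $H=K$ shows that the right side is at least
\[
0.9R\Bigl(\frac14-\frac{3t}8\Bigr)_++\frac{12.6\,t}{3.2+t}.
\]
The first term is at least $9/8$ if $t\le1/3$, and the second is at least $9/8$ if $t\ge1/3$.
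\end{proof}

\section{Matchings, Committees, and General Assignments}\label{sec-assign}
An \emph{assignment problem} is a known nonempty set of feasible maps $A:\V\to\C$, with social cost $SC(A)=\sum_id(i,A(i))$. Distortion is measured against the best feasible map. Single-winner voting allows the constant maps, and matching allows the injective ones. Committee selection allows the maps whose image has at most a given size.

The bounds in this section concern information and not running time. The deterministic mechanisms solve one instance of the problem with known costs, which takes polynomial time for matching but is NP-hard for committees.

Let $\ell_i$ and $h_i$ be voter $i$'s smallest and largest distances to a candidate. She is \emph{indifferent} if $\ell_i=h_i$. Her ballot reveals this, and she pays the same under every assignment. We may therefore leave indifferent voters out of all sums and upper-bound proofs.

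\begin{mechanism}\label{mech-score}
Choose a feasible assignment minimizing $\sum_ic_i(A(i))$, where the scores are as follows.
\begin{enumerate}
\item[(i)] With exact strengths, $c_i(P)=d(i,P)/h_i$.
\item[(ii)] With exact ratios of regrets, that is, with each $r_i$ known up to a positive factor, $c_i(P)=r_i(P)/(h_i-\ell_i)$.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm-assign}
In every assignment problem, Mechanism~\ref{mech-score} has distortion at most $2$ in case (i) and at most $3$ in case (ii). Over all assignment problems, no deterministic mechanism beats $11/7$ in case (i), and no randomized mechanism beats $3$ in case (ii).
\end{theorem}

\begin{proof}
Let $A$ be the chosen assignment and $A^*$ an optimal one. Let $D$ be the largest distance between two candidates. The triangle inequality gives $h_i-\ell_i\le D\le2h_i$.

\textbf{Case (i).} For all $P$ and $Q$ we have $(h_i-D)c_i(P)\le(2h_i-D)c_i(Q)$. If $h_i\le D$, the left side is nonpositive and the right side is nonnegative. If $h_i>D$, the left side is at most $h_i-D\le\ell_i$, and the right side is at least $h_ic_i(Q)\ge\ell_i$. Rearranging,
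\[
d(i,P)-2d(i,Q)\le D\bigl(c_i(P)-c_i(Q)\bigr).
\]
Take $P=A(i)$ and $Q=A^*(i)$ and sum over the voters. The right side sums to at most zero.

For the lower bound, take candidates $P,Q,Z$ and reports $v_1=(1,3,5)$ and $v_2=(3,1,5)$. One voter must be sent to $Z$, and the other gets her favorite. By symmetry, assume that voter $1$ is sent to $Z$. Let the true distances be $(2,6,10)$ and $(3,1,5)$, with $d(1,2)=5$. Each candidate forms a valid triangle with the two voters, so shortest paths extend these distances to a metric. The mechanism pays $11$ and the optimum is $7$.

\textbf{Case (ii).} Here $r_i(P)\le Dc_i(P)\le D\,d(i,P)/h_i\le2d(i,P)$. Hence
\[
SC(A)\le\sum_i\ell_i+D\sum_ic_i(A(i))\le SC(A^*)+D\sum_ic_i(A^*(i))\le3\,SC(A^*).
\]
For the lower bound, consider matching on a line with $n-1$ candidates at $0$ and one at $2$. Every voter reports zero regret for the former and positive regret for the latter. Some voter is matched to the far candidate with probability at most $1/n$. Place her just left of $1$, and place the others at $0$. In the limit the optimum is $1$ and the expected cost is at least $3-2/n$.
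\end{proof}

\subsection{Known Distances Between Candidates}
If the candidates' locations are public, as in \cite{AZ}, then two-candidate elections are the hardest assignment problems. Let $\lambda=(1+\sqrt2)/2$.

\begin{theorem}\label{thm-known}
With exact strengths and known distances between candidates, every assignment problem has a deterministic mechanism with distortion at most $\sqrt2$ and a randomized mechanism with distortion at most $\lambda$. Both bounds are tight for two-candidate elections.
\end{theorem}

\begin{proof}
Tightness follows from \cite[Theorem 1]{AAZ} and Theorem~\ref{thm-lb}. Scale each report so that its largest entry is $1$, and let $a_i<1$ be its smallest entry. Let $L_i>0$ be the known distance between a best and a worst candidate of voter $i$. The triangle inequality gives
\begin{equation}\label{eq-scale}
\frac{L_i}{1+a_i}\le s_i\le\frac{L_i}{1-a_i}.
\end{equation}

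\textbf{Deterministic mechanism.} Minimize $\sum_iL_iv_i(A(i))$. As in Theorem~\ref{thm-assign}, it suffices to show that
\[
s_i(x-\sqrt2\,y)\le\lambda L_i(x-y)\qquad\text{for all }x,y\in[a_i,1].
\]
Both sides are linear, so we check the four corners. The two with $x=y$ are clear. The other two follow from \eqref{eq-scale} and the identities
\[
\lambda(1-a)^2-(1-\sqrt2\,a)=(\sqrt2-a)-\lambda(1-a^2)=\lambda\bigl(a-\sqrt2+1\bigr)^2\ge0 .
\]

\textbf{Randomized mechanism.} Let $\D$ now be the cone of consistent metrics whose candidate distances are a nonnegative multiple of the known ones. The proof of Lemma~\ref{lem-minimax} applies with feasible assignments in place of candidates. Given a family $(d_A)_A$ with multipliers $N_A$, select $A$ with probability proportional to $N_A$. Metrics with $N_A=0$ give zero cost to every voter who is not indifferent, so we can ignore them. If all $N_A$ are zero, any lottery works.

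Fix a voter, and let $t(A)$ be her scale in $d_A/N_A$, multiplied by $(1+a_i)/L_i$. By \eqref{eq-scale}, $1\le t\le1+b$, where $b=2a_i/(1-a_i)$. If $a_i=0$, then $t$ is constant and \eqref{eq-goal} holds with $\delta=1$. Otherwise let $x(A)=v_i(A(i))/a_i\in[1,1+2/b]$. We must show that $\E t\cdot\E x\le\lambda\,\E[tx]$. This follows from a classical inequality of Karamata, and we give a direct proof.

Write $t=1+b\alpha$ and $x=1+2\beta/b$ with $\alpha,\beta\in[0,1]$, and put $g=\sqrt{\E\alpha\cdot\E\beta}$. The arithmetic--geometric mean inequality gives
\[
\E[tx]\ge1+2\sqrt2\,g,\qquad\E[\alpha\beta]\ge(\E\alpha+\E\beta-1)_+\ge(2g-1)_+ .
\]
Therefore
\[
\E t\cdot\E x-\E[tx]=2\bigl(g^2-\E[\alpha\beta]\bigr)\le2\min\{g,1-g\}^2\le\min\{g,\tfrac12\}\le(\lambda-1)(1+2\sqrt2\,g),
\]
which is at most $(\lambda-1)\E[tx]$.
\end{proof}

\section{Conclusion}
With exact preference strengths and no comparisons between voters, a randomized mechanism comes within a factor $1.262$ of the optimal social cost. The same information gives constant distortion for matching and committee selection, where rankings cannot.

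Several questions remain. We conjecture that the optimal randomized distortion for a single winner is $(1+\sqrt2)/2$, as it is when candidate distances are known. For general assignments with unknown candidate distances, the deterministic optimum lies between $11/7$ and $2$, so it strictly exceeds the two-candidate value $\sqrt2$. Finally, we do not know what randomization can achieve with a single strength threshold.

\end{document}
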